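# How Many Priors Is a Sample Worth? The Cost of Strong Data Informativity for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from a stable linear system are always weakly informative for stability, and they become strongly informative once enough affine priors are added. This paper asks how many scalar priors, all true of the system, are needed. Let the system have $n$ states and $c$ pairs of nonreal eigenvalues, and let the data reveal the state matrix on a subspace of dimension $d<n$. For the best such data, the answer is $\binom{n-d+1}{2}+\max\{c-\lfloor d/2\rfloor,0\}$. Generic data behave differently. For a cyclic state matrix with real spectrum, $d$ independent generic samples require $\binom{n+1}{2}-\binom{d+1}{2}$ priors, so the $k$th sample replaces exactly $k$ of them. A generic unforced trajectory requires $\binom{n+1}{2}-d^2$ priors if $2d\le n$, and $(n-d)^2+d$ otherwise. Noise in a generic subspace of dimension $\nu\le d$ cancels exactly $\nu$ independent samples. For cyclic matrices with nonreal eigenvalues, these counts hold up to an explicit additive term of at most $c$, which vanishes when there are enough samples.

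## 1 Introduction

Data-driven analysis aims to establish properties of a system without first identifying it. In the informativity framework [2], data certify a property when all systems that explain them have it. For stability, this offers no saving over identification, since noiseless input–state data certify stability only if they determine the state matrix [1, 2].

Prior knowledge changes this. Zhang, Xu, Feng, Huang and You [1] combine data with affine constraints on the system matrices. They call the data weakly informative if some consistent system has the property, and strongly informative if all do. For single-affine priors, they characterize strong informativity for stability and show that it can hold while the state matrix is undetermined.

Their tests apply to a given prior. They do not say how far weakly informative data are from being strongly informative, or how much prior knowledge one more measurement would replace. This leads to the question studied here: *how many true scalar priors must be added to the data before stability is certified?*

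The answer depends strongly on how the data were collected. The contributions are as follows.

1. **The best data.** For every stable system and every amount of data, we find the least number of priors over all experiments (Theorem 1).

2. **Generic data.** For every stable cyclic state matrix, we treat unforced trajectories with generic initial states (Theorem 2), and one forced trajectory with generic input matrix, input and initial state (Corollary 2). For real spectra, the count is exact for the forced trajectory and for any number of unforced trajectories whose lengths differ by at most one. Nonreal eigenvalues add at most one prior per pair.

3. **Noisy data.** For cyclic state matrices, generic independent samples and a generic noise subspace, each dimension of the noise cancels one sample, with the same proviso on nonreal eigenvalues (Theorem 3).

The analysis reduces to finding the largest linear space of perturbations that preserve the spectrum of the true matrix and are invisible in the data. Triangular perturbations are the obvious candidates. For real spectra they turn out to be optimal for independent samples, but in general they are not optimal for trajectories.

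Prior knowledge has been combined with data for robust design [3], Lyapunov equations [4] and experiment design [6], and minimal experiments for testing properties are studied in [5]. To our knowledge, the number of priors has not been minimized before. The closest mathematical result is Gerstenhaber's bound on spaces of nilpotent matrices [7]; see [8] for extensions. It gives the lower bound $\binom{n-d+1}{2}$, which ignores the true system and falls short by at least $d(n-d)$ for generic independent samples of a cyclic system. The spectrum-preserving directions at a cyclic matrix form the zero fibre of a Mishchenko–Fomenko system, whose dimension and components are studied in [11, 12] without data constraints. We borrow trace orthogonality from [9] and degeneration by scaling from [10]. Our main tool, Lemma 2, is an elementary version of Laumon's theorem that the global nilpotent cone is isotropic [13, 14]. We prove the version needed, but that idea is not ours.

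Section 2 formulates the problem. Sections 3 and 4 treat the best data and generic data, Section 5 adds noise, and Section 6 concludes. The longer proofs are in the Appendix.

**Notations.** We write $a_+=\max\{a,0\}$, and empty sums are zero. Stable means Schur stable. A matrix is *cyclic* if it has one Jordan block per eigenvalue. A real subspace and its complexification share a symbol. "Generic" and "almost all" refer to Lebesgue measure.

## 2 Problem formulation

### 2.1 System dynamics and observational data

Consider the system
$$x(t+1)=A_ux(t)+B_uu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m .$$
Throughout, $A_u$ is stable and has $c$ conjugate pairs of nonreal eigenvalues, counted with multiplicity. As in [1], the states, successor states and inputs of one or more trajectories form the columns of $X_p$, $X_f$ and $U_p$. The data-consistent set is
$$\Sigma_{\mathcal D}=\{(A,B)\mid AX_p+BU_p=X_f\}.$$
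Define
$$\mathcal X=X_p\ker U_p,\qquad d=\dim\mathcal X,\qquad q=n-d .$$
The data determine $A_u$ precisely on $\mathcal X$. For unforced data, $\mathcal X={\rm im}\,X_p$.

### 2.2 Prior structural knowledge and its cost

A general affine prior [1] is a set
$$\Sigma_{\rm stru}=\{(A,B)\mid\langle M_i,[A,B]\rangle=\gamma_i,\ i=1,\dots,r\},$$
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. It is *valid* if it contains $(A_u,B_u)$.

**Definition 1.** The *cost* $r^\star$ of the data is the least $r$ for which some valid prior with $r$ equations makes every system in $\Sigma_{\mathcal D}\cap\Sigma_{\rm stru}$ stable.

The minimizing prior may depend on the true system, so $r^\star$ limits what any affine knowledge can achieve. For comparison, identifying $A_u$ takes $nq$ equations.

**Example 1.** Let $n=4$, and let $A_u$ be the shift $e_1\mapsto e_2\mapsto e_3\mapsto e_4\mapsto0$. Two unforced steps from $e_1$ reveal the first two columns and leave eight unknown entries. Knowing that $A$ is strictly lower triangular certifies stability with seven equations. However, six equations suffice, because
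$$\begin{bmatrix}0&0&a&0\\1&0&b&-a\\0&1&0&-b\\0&0&1&0\end{bmatrix}$$
has characteristic polynomial $s^4$ for all $a,b$.

**Problem 1.** Determine $r^\star$ for the best experiments and for generic ones.

### 2.3 Reduction to neutral spaces

From now on, we write $A$ for $A_u$ and put $R=(sI-A)^{-1}$. A real or complex linear space $\mathcal V$ of $n\times n$ matrices is *neutral* if
$$\det(sI-A-N)=\det(sI-A)\qquad\text{for all }N\in\mathcal V .$$

**Proposition 1.** *Let $\mathcal L=\{N\in\mathbb R^{n\times n}\mid N\mathcal X=0\}$, which has dimension $nq$. Then $r^\star$ is the least codimension of a neutral subspace of $\mathcal L$.*

**Proof:** The directions of $\Sigma_{\mathcal D}$ are the pairs $(N,N_B)$ with $NX_p+N_BU_p=0$. Their first components fill $\mathcal L$. After $r$ valid equations are imposed, the state matrices therefore form a set $A+\mathcal V$, where $\mathcal V$ has codimension at most $r$ in $\mathcal L$.

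If all these matrices are stable, the coefficients of the characteristic polynomial are bounded polynomials on $\mathcal V$, hence constant. Conversely, a neutral subspace of codimension $r$ is cut out of $\mathcal L$ by $r$ equations. ∎

The complexification of a neutral space is neutral. If $N$ lies in a neutral space, then $\det(I-\tau RN)=1$ for all $\tau$. Thus $RN$ is nilpotent, and so is $N=\lim_{s\to\infty}sRN$. Polarization gives
$${\rm Tr}(NN')=0,\qquad{\rm Tr}(RNRN')=0\qquad(N,N'\in\mathcal V).\tag{1}$$

A *block basis* is a real basis $f_1,\dots,f_n$ in which $A$ is block upper triangular, with a $1\times1$ block for each real eigenvalue and a $2\times2$ block for each nonreal pair. Any order of the blocks is possible. Put $\mathcal F_j={\rm span}(f_1,\dots,f_j)$. Let $j^-=j-2$ if $j$ is the second index of a $2\times2$ block, and $j^-=j-1$ otherwise. Then
$$\mathcal U=\{N\mid Nf_j\in\mathcal F_{j^-}\text{ for all }j\}$$
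is neutral and has dimension $\binom n2-c$.

## 3 Cost of informativity with the best data

**Theorem 1.** *For every stable $A$ and $0\le d\le n$, the minimum of $r^\star$ over all data with $\dim\mathcal X=d$ is*
$$\binom{q+1}{2}+\bigl(c-\lfloor d/2\rfloor\bigr)_+ .$$

**Proof:** *Attainment.* Take a block basis with the $2\times2$ blocks first. One-step unforced experiments from $f_1,\dots,f_d$ give $\mathcal X=\mathcal F_d$. The codimension of $\mathcal U\cap\mathcal L$ in $\mathcal L$ is $\sum_{j>d}(n-j^-)$, which is the stated number.

*Lower bound.* Let $\mathcal V\subseteq\mathcal L$ be neutral. Work in a block basis, with diagonal blocks $A_i$ of sizes $n_i$, and put $D_\tau={\rm diag}(\tau^{-2^i}I_{n_i})$. As $\tau\to0$, the matrix $D_\tau AD_\tau^{-1}$ tends to $A_0={\rm diag}(A_i)$. The spaces $D_\tau\mathcal X$ and $D_\tau\mathcal VD_\tau^{-1}$ tend to spaces $\mathcal X_0$ and $\mathcal V_0$ of the same dimensions, spanned by the terms of lowest order in $\tau$.

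The exponents $2^j-2^i$ with $i\ne j$ are distinct and nonzero. Hence
$$\mathcal X_0=\bigoplus_i\mathcal X_i,\qquad\mathcal V_0=\mathcal V_{\rm diag}\oplus\bigoplus_{i\ne j}\mathcal V_{ij},$$
where $\mathcal X_i\subseteq\mathbb R^{n_i}$, the space $\mathcal V_{\rm diag}$ is block diagonal, and $\mathcal V_{ij}$ is supported on block $(i,j)$. By continuity, $\mathcal V_0$ annihilates $\mathcal X_0$ and is neutral for $A_0$.

We claim that $\mathcal V_{\rm diag}=0$. If it contains ${\rm diag}(N_i)$, each factor $\det(sI-A_i-\tau N_i)$ is independent of $\tau$. So $N_i$ is nilpotent and ${\rm Tr}(A_iN_i)=0$. If $N_i\neq0$, then $n_i=2$ and $N_i=y\phi$ with $\phi y=\phi A_iy=0$. This makes $y$ a real eigenvector of $A_i$, which is impossible.

Put $q_i=n_i-\dim\mathcal X_i$. The $(i,j)$ blocks annihilating $\mathcal X_j$ form a space of dimension $n_iq_j$. Its trace pairing with the corresponding space of $(j,i)$ blocks has rank $q_iq_j$. By (1),
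$$\dim\mathcal V_{ij}+\dim\mathcal V_{ji}\le n_iq_j+n_jq_i-q_iq_j .$$
Summing over $i<j$ gives
$$nq-\dim\mathcal V\ \ge\ \sum_in_iq_i+\sum_{i<j}q_iq_j\ =\ \binom{q+1}2+\#\{i\mid n_i=2,\ q_i>0\}.$$
At most $\lfloor d/2\rfloor$ blocks of size two have $q_i=0$. ∎

The optimal experiment samples along invariant subspaces of the unknown matrix. We next consider experiments that do not rely on such knowledge.

## 4 Cost of informativity with generic data

In this section and the next, $A$ is also assumed to be cyclic. This holds, for instance, when its eigenvalues are distinct.

### 4.1 Two auxiliary results

**Lemma 1** (Gerstenhaber [7]). *A linear space of nilpotent complex $k\times k$ matrices has dimension at most $\binom k2$.*

It follows that an affine space of complex $k\times q$ matrices, all of rank $k$, has dimension at most
$$\binom k2+k(q-k)=\sum_{j=q-k}^{q-1}j.\tag{2}$$
Indeed, normalize one member to $[I,0]$. Every direction of the form $[N,0]$ then has $N$ nilpotent.

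Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $A$. It is countable, so almost every real tuple is algebraically independent over $\mathbb K$. By a *derivation* we mean an additive map $\partial:\mathbb C\to\mathbb C$ that satisfies the Leibniz rule and vanishes on $\mathbb K$. It acts entrywise on matrices, and it plays the role of varying the data while $A$ stays fixed.

Derivations form a complex vector space closed under commutators. For a finite tuple $z$, the space of all tuples $\partial z$ has dimension ${\rm trdeg}(z)$, the transcendence degree of $\mathbb K(z)$ over $\mathbb K$ [15, Ch. VIII, §5]. In particular, $\partial z$ is arbitrary when the entries of $z$ are algebraically independent.

**Lemma 2.** *Let $A$ be cyclic, let $N$ belong to a complex neutral space, and let $P^{-1}NP$ be strictly upper triangular. Then ${\rm Tr}(P^{-1}N\,\partial P)=0$ for every derivation $\partial$.*

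The proof is given in the Appendix.

### 4.2 Unforced trajectories

Consider $g\ge1$ unforced trajectories with initial states $x_1,\dots,x_g$. They have $\ell_1,\dots,\ell_g\ge1$ steps, with $d=\sum_i\ell_i<n$. Then $\mathcal X={\rm span}\{A^kx_i\mid0\le k<\ell_i\}$. Define $\mathcal X^+=\mathcal X+A\mathcal X$ and
$$\beta=\sum_{j=g}^{q-1}(d-j)_+,\qquad\omega=\sum_{i,j}(\ell_j-\ell_i-1)_+,\qquad\varepsilon(d)=\bigl(c-\lceil d/2\rceil\bigr)_+ .$$
Note that $\omega=0$ exactly when the lengths differ by at most one.

Call a $d$-dimensional subspace $\mathcal X$ *transversal* if it is complementary to every complex $A$-invariant subspace of dimension $q$. Every invariant subspace $\mathcal Z$ belongs to a complete invariant flag, so transversality implies
$$\mathcal X\cap\mathcal Z=0\quad\text{or}\quad\mathcal X+\mathcal Z=\mathbb C^n.\tag{3}$$

The next two propositions bound the neutral spaces and construct large ones. Both are proved in the Appendix.

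**Proposition 2.** *Let $A$ be cyclic, and let the entries of $x_1,\dots,x_g$ be algebraically independent over $\mathbb K$. Then $\mathcal X$ has dimension $d$ and is transversal, and $\dim\mathcal X^+=d+\min\{g,q\}$. Every complex neutral space annihilating $\mathcal X$ has dimension at most $\binom q2+\beta+\omega$.*

**Proposition 3.** *Let $A$ be cyclic and $0<d<n$.*

1. *Every real transversal $\mathcal X$ with $\dim\mathcal X^+\le d+g$ is annihilated by a real neutral space of dimension at least $\binom q2+\beta-\varepsilon(d)$.*
2. *In the setting of Proposition 2, suppose that the lengths are pairwise distinct and $g\le q$. Then $\mathcal X$ is annihilated by a real neutral space of dimension at least $\binom q2+\beta+\omega-(c-d)_+$.*

Since $nq-\binom q2=\binom{n+1}2-\binom{d+1}2$, Propositions 1–3 give the main result.

**Theorem 2.** *Let $A$ be stable and cyclic, and put*
$$r_0=\binom{n+1}2-\binom{d+1}2-\sum_{j=g}^{n-d-1}(d-j)_+ .\tag{4}$$
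*For almost all initial states of the $g$ unforced trajectories,*
$$r_0-\omega\le r^\star\le r_0+\varepsilon(d).$$
*In particular, $r^\star=r_0$ if the lengths differ by at most one and $2c\le d+1$.*

*If the lengths are pairwise distinct and $g\le n-d$, then also $r^\star\le r_0-\omega+(c-d)_+$. In that case, $r^\star=r_0-\omega$ whenever $c\le d$.*

**Corollary 1.** *Let $A$ be stable and cyclic, and let $0<d<n$.*

1. *If $2c\le d+1$, almost every set of $d$ unforced one-step samples has*
$$r^\star=\binom{n+1}2-\binom{d+1}2 .$$
2. *If $c\le d$, every unforced trajectory of $d$ steps that starts at a cyclic vector of $A$ has*
$$r^\star=\begin{cases}\binom{n+1}2-d^2,&2d\le n,\\[2pt](n-d)^2+d,&2d\ge n.\end{cases}$$

**Proof:** Take $g=d$ and $g=1$ in Theorem 2. Almost all vectors are cyclic. Any two cyclic vectors are related by an invertible real matrix commuting with $A$, so they have the same cost. ∎

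**Remark 1.** For a real spectrum, the $k$th optimally placed sample replaces $n-k+1$ priors, while the $k$th generic independent sample replaces $k$. Along a generic trajectory, the successive samples replace $1,3,5,\dots,6,4,2$ priors, and the $n$th replaces $n$. Each list is a permutation of $1,\dots,n$.

**Example 2.** By Corollary 1, the six equations in Example 1 are optimal, and two generic independent samples of that system would require seven. For $n=6$ and a stable cyclic $A$ with real spectrum, the counts are as follows.

| $d$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Identification of $A$ | 36 | 30 | 24 | 18 | 12 | 6 | 0 |
| Generic independent samples | 21 | 20 | 18 | 15 | 11 | 6 | 0 |
| One generic trajectory | 21 | 20 | 17 | 12 | 8 | 6 | 0 |
| Best samples | 21 | 15 | 10 | 6 | 3 | 1 | 0 |

### 4.3 A forced trajectory

A generic trajectory driven by $m$ inputs behaves like $m+1$ unforced ones.

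**Corollary 2.** *Let $A$ be stable and cyclic, and consider one trajectory of $T$ steps, with $m<T<n+m$. Define $r_0$ by (4) with $d=T-m$ and $g=m+1$. For almost all $(B_u,x(0),U_p)$,*
$$r_0\le r^\star\le r_0+\varepsilon(d).$$

**Proof:** The space $\mathcal X^+$ lies in the span of $x(0),\dots,x(T)$, so $\dim\mathcal X^+\le d+g$.

Call a $d$-dimensional complex subspace *bad* if it is not transversal, or if it is annihilated by a complex neutral space of dimension $\binom q2+\beta+1$. The bad subspaces form a Zariski closed set, because projection along a Grassmannian preserves closed sets. Consider the parameters for which ${\rm rank}\,U_p=m$, $\dim\mathcal X=d$, and $\mathcal X$ is not bad. They form a Zariski open set, on which Propositions 1 and 3 give the claim. It remains to show that this set is nonempty.

Split $d$ into $m+1$ nonnegative lengths differing by at most one. Use stretches of zero input with these lengths, separated by the $m$ unit input vectors. By choosing $x(0)$ and the columns of $B_u$, we can start the stretches at arbitrary states. The space $\mathcal X$ is spanned by the states at which the input is zero, so Proposition 2 applies with $\omega=0$. If $d<m+1$, only $d$ stretches are nonempty, and $\beta=0$ for both $g=d$ and $g=m+1$. ∎

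## 5 Extensions with noisy data

As in [1], add a disturbance that takes values in a known subspace $\mathcal W={\rm im}\,F$, where $F\in\mathbb R^{n\times\nu}$ has rank $\nu$. A system is now consistent with the data if ${\rm im}(X_f-AX_p-BU_p)\subseteq\mathcal W$. For $\nu>0$, such data never certify stability without priors [1]. Define $r^\star$ as before, using this larger consistent set.

**Theorem 3.** *Let $A$ be stable and cyclic. Take $d\le n$ unforced one-step samples from linearly independent states, and put $d'=(d-\nu)_+$. For almost all $(X_p,F)$ and every disturbance,*
$$\binom{n+1}2-\binom{d'+1}2\ \le\ r^\star\ \le\ \binom{n+1}2-\binom{d'+1}2+\varepsilon(d').$$
*The upper bound holds without genericity. The two bounds agree if $2c\le d'+1$.*

**Proof:** The proof of Proposition 1 applies with $\mathcal L=\{N\mid N\mathcal X\subseteq\mathcal W\}$, which has dimension $nq+\nu d$.

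*Upper bound.* Take a block basis whose $2\times2$ blocks occupy the $2c$ positions following position $\min\{q,n-2c\}$. At least $\min\{c,\lceil d'/2\rceil\}$ of these blocks have their first index in $[q,n-\nu]$.

By counting dimensions, $\mathcal X$ has a basis $y_{q+1},\dots,y_n$ with $y_i\in\mathcal F_i$. Likewise, the annihilator of $\mathcal W$ has a basis $\psi_1,\dots,\psi_{n-\nu}$ with $\psi_j\mathcal F_{j-1}=0$. The space $\mathcal L$ is defined by the $d(n-\nu)$ equations $\psi_jNy_i=0$.

On $\mathcal U$, the $\binom{d'+1}2$ equations with $i\le j$ hold automatically. So does the equation with $i=j+1$ for each block $\{j,j+1\}$ with $q\le j\le n-\nu$. Therefore
$$\dim(\mathcal U\cap\mathcal L)\ge\binom n2-d(n-\nu)+\binom{d'+1}2-\varepsilon(d'),$$
which gives the upper bound.

*Lower bound.* We first show that a matrix $N$ of rank $\rho$ in a complex neutral space satisfies
$${\rm trdeg}(N)\le n\rho-\binom{\rho+1}2.\tag{5}$$
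Write $N=PJP^{-1}$ with $J$ in Jordan form, and put $\eta_\partial=P^{-1}\partial P$. Then $\partial N=P[\eta_\partial,J]P^{-1}$, where brackets denote commutators. Lemma 2 gives ${\rm Tr}(J\eta_\partial)=0$ for every $\partial$. The identity
$$[\eta_\partial,\eta_{\partial'}]=\eta_{[\partial,\partial']}-\partial\eta_{\partial'}+\partial'\eta_\partial$$
then shows that the alternating form ${\rm Tr}(J[\cdot,\cdot])$ vanishes on the space of all $\eta_\partial$.

The radical of this form is the centralizer of $J$. Its dimension is the sum of the squares of the numbers $\dim\ker J^k-\dim\ker J^{k-1}$, which is at least $(n-\rho)^2+\rho$. Hence the matrices $\partial N$ form a space of dimension at most $\frac12\bigl(n^2-(n-\rho)^2-\rho\bigr)$. This proves (5).

Now let the entries of $(X_p,F)$ be algebraically independent over $\mathbb K$, and let $\mathcal V\subseteq\mathcal L$ be neutral. Fix a basis of $\mathcal V$. Choose $N\in\mathcal V$ whose coordinates are algebraically independent over the field generated by $\mathbb K$, $X_p$, $F$ and that basis. Then
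$${\rm trdeg}(X_p,F,N)\ge n(d+\nu)+\dim\mathcal V .$$

Put $i={\rm rank}(NX_p)\le\min\{d,\nu\}$ and $j={\rm rank}\,N-i$. Consider the pairs $(X,F')$ with ${\rm rank}(NX)=i$, ${\rm rank}\,F'=\nu$ and ${\rm im}(NX)\subseteq{\rm im}\,F'$. They form a variety over $\mathbb K(N)$ that contains $(X_p,F)$. The rank condition on $NX$ has codimension $(d-i)j$, and the inclusion has codimension $i(n-\nu)$. Using (5) with $\rho=i+j$, we obtain
$$\begin{aligned}\dim\mathcal V&\le{\rm trdeg}(N)-(d-i)j-i(n-\nu)\\&\le\sum_{a=1}^j(q-a)+\sum_{a=1}^i(\nu-a)\ \le\ \binom q2+\sum_{a=1}^d(\nu-a)_+ .\end{aligned}$$
Subtracting from $nq+\nu d$ gives
$$r^\star\ge\binom{n+1}2-\binom{d+1}2+\sum_{a=1}^d\min\{a,\nu\}=\binom{n+1}2-\binom{d'+1}2 .\qquad∎$$

**Remark 2.** With $\nu=0$, the upper bound applies to every subspace $\mathcal X$. Thus, for cyclic $A$ and $2c\le d+1$, generic independent samples are the most costly of all noiseless data with $\dim\mathcal X=d$.

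## 6 Conclusions

We measured the distance from weak to strong informativity for stability by the number of valid affine priors needed to close it. This number was determined for the best experiments on any stable system. For cyclic systems with real spectrum, it was also determined for generic independent samples, for generic trajectories of nearly equal length, and for independent samples under generic subspace noise.

Two gaps remain in the generic case. When there are many nonreal eigenvalues and few samples, our bounds differ by up to $c$. For general unequal trajectory lengths, they differ by a further $\omega$. Generic data for noncyclic matrices, and the same question for controllability, are left open.

## Appendix: Proofs of some technical results

### Proof of Lemma 2

Extend $\partial$ to $\mathbb C(s)$ by $\partial s=0$. For a nilpotent matrix $H$ over $\mathbb C(s)$, choose $P$ such that $P^{-1}HP$ is strictly upper triangular, and set
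$$\theta(H)={\rm Tr}(P^{-1}H\,\partial P).$$
This does not depend on $P$. Replacing $P$ by another admissible matrix $PQ$ adds ${\rm Tr}\bigl(Q^{-1}(P^{-1}HP)\partial Q\bigr)$, which vanishes if $Q$ is upper triangular or a permutation matrix. In general, the Bruhat decomposition gives $Q=Q_1WQ_2$, with $Q_1,Q_2$ upper triangular and $W$ a permutation matrix. Both $PQ_1$ and $PQ_1W=(PQ)Q_2^{-1}$ are admissible, so the two special cases suffice.

Take $H=RN$. Fix $s_0\in\mathbb C\cup\{\infty\}$, and let $\mathcal O$ be the ring of rational functions without a pole at $s_0$. It is a principal ideal domain and $\partial\mathcal O\subseteq\mathcal O$. By intersecting a triangularizing flag with $\mathcal O^n$, we may choose $P$ invertible over $\mathcal O$. There are three cases.

*Case 1: $s_0$ is finite and not an eigenvalue of $A$.* Then $\theta(H)\in\mathcal O$.

*Case 2: $s_0$ is an eigenvalue of multiplicity $k$.* Put $z=s-s_0$. Since $s_0\in\mathbb K$, we have $\partial z=0$, so $\partial$ does not lower the order of vanishing at $s_0$. As $A$ has only one Jordan block at $s_0$,
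$$R=z^{-k}ab+R_0,$$
where $R_0$ has entries in $\mathcal O$, and the column $a$ and row $b$ have entries in $\mathbb K[s]$. Explicitly, in a Jordan basis over $\mathbb K$, they are $(1,z,\dots,z^{k-1})^T$ and $(z^{k-1},\dots,z,1)$ on that block and zero elsewhere.

Let $v_i$ be the columns of $P$ and $w_i$ the rows of $P^{-1}$. From $\partial P=-P\,\partial(P^{-1})P$, we get
$$\theta(H)=-\sum_i(\partial w_i)Hv_i .$$
Since $w_iHv_i=0$, we have $(w_ia)(bNv_i)\in z^k\mathcal O$. The function $(\partial w_i)a=\partial(w_ia)$ vanishes to at least the order of $w_ia$. Hence $(\partial w_i)Hv_i\in\mathcal O$ for each $i$, and again $\theta(H)\in\mathcal O$.

*Case 3: $s_0=\infty$.* Here $sH$ takes the value $N$, and evaluation commutes with $\partial$. Thus $s\,\theta(H)\to\theta(N)$ as $s\to\infty$.

By Cases 1 and 2, $\theta(H)$ is a polynomial. By Case 3, it vanishes at infinity. So $\theta(H)=0$, and hence $\theta(N)=0$. ∎

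### Proof of Proposition 2

*Step 1: transversality.* Let $k_1,\dots,k_g\ge0$ have sum at most $n$, and let $\mathcal Z$ be an invariant subspace of dimension $n-\sum_ik_i$. We claim that the vectors $A^kx_i$ with $k<k_i$ form a basis modulo $\mathcal Z$.

Since $A$ is cyclic, $\mathcal Z=\ker f(A)$ for a divisor $f$ of the characteristic polynomial, so $\mathcal Z$ is defined over $\mathbb K$. The relevant determinant is therefore a polynomial over $\mathbb K$ in the entries of the $x_i$. It is nonzero at $x_i=A^{k_1+\dots+k_{i-1}}x$, where $x$ is a cyclic vector. Algebraic independence proves the claim.

Taking $k_i=\ell_i$ shows that $\mathcal X$ has dimension $d$ and is transversal. Put $h=\min\{g,q\}$. Let $\ell_i^+=\ell_i+1$ for $i\le h$, and $\ell_i^+=\ell_i$ otherwise. Taking $k_i=\ell_i^+$ shows that the $d+h$ vectors $A^kx_i$ with $k<\ell_i^+$ form a basis of $\mathcal X^+$.

Let $\Pi$ be a matrix with kernel $\mathcal X^+$ and independent rows $\pi_1,\dots,\pi_{q-h}$. Given a complex neutral space $\mathcal V$ that annihilates $\mathcal X$, define
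$$\mathcal V_1=\{N\in\mathcal V\mid\Pi N=0\},\qquad\mathcal V_2=\{N\in\mathcal V_1\mid N\mathcal X^+\subseteq\mathcal X\}.$$
The members of $\mathcal V_1$ induce nilpotent maps on $\mathcal X^+/\mathcal X$. By Lemma 1,
$$\dim\mathcal V\le\dim\Pi\mathcal V+\binom h2+\dim\mathcal V_2.\tag{6}$$

*Step 2: the members of $\mathcal V_2$ are commutators.* Write $N\in\mathcal V_2$ as
$$N=\sum_i\sum_{k<\ell_i^+}A^kx_i\,\phi_{ik},$$
with row vectors $\phi_{ik}$. Let the columns of $P$ be the basis of $\mathcal X$, then the remaining basis vectors of $\mathcal X^+$, then any completion. The matrix $P^{-1}NP$ is strictly upper triangular, so Lemma 2 gives
$$\sum_{i,k}\phi_{ik}A^k\,\partial x_i=0 .$$
The vectors $\partial x_i$ are arbitrary. Hence $\sum_k\phi_{ik}A^k=0$ for each $i$. Telescoping now gives
$$N=AG-GA,\qquad G=\sum_{i,k}\ \sum_{0\le a<k}A^ax_i\,\phi_{ik}A^{k-1-a}.$$
The matrix $G$ depends linearly on $N$. Its image lies in
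$$\mathcal X^-={\rm span}\{A^ax_j\mid0\le a\le\ell_j^+-2\}\subseteq\mathcal X .$$

Put $z_i=Gx_i$. Since $N\mathcal X=0$, we have $A^kz_i=GA^kx_i\in\mathcal X^-$ for $k\le\ell_i$. Moreover,
$$A^{\ell_i+1}z_i=NA^{\ell_i}x_i+GA^{\ell_i+1}x_i\in\mathcal X .$$
On $\mathcal X^-$, the matrix $A$ shifts basis vectors to basis vectors of $\mathcal X^+$. It follows that $z_i$ is a combination of the $A^ax_j$ with $0\le a\le\ell_j-\ell_i-2$.

The conditions $z_1=\dots=z_g=0$ therefore define a subspace of codimension at most $\omega$ in $\mathcal V_2$. On this subspace, $G\mathcal X^+=0$. So $G=Y\Pi$, where the columns $y_1,\dots,y_{q-h}$ of $Y$ lie in $\mathcal X$. Let $\mathcal Y$ be the space of these matrices $Y$. Then
$$\dim\mathcal V_2\le\omega+\dim\mathcal Y.\tag{7}$$

*Step 3: a trade-off between $\Pi\mathcal V$ and $\mathcal Y$.* Take $N\in\mathcal V$ and $Y\in\mathcal Y$, and put $G=Y\Pi$ and $N'=AG-GA\in\mathcal V$. We have $RN'R=RG-GR$ and $NG=0$. Thus (1) gives
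$$\sum_{i=1}^{q-h}\pi_iN(sI-A)^{-1}y_i=0.\tag{8}$$
Let $\mathcal I$ be the set of indices that occur as the first nonzero row of some $\Pi N$. Let $\mathcal J$ be the set of indices that occur as the last nonzero column of some $Y$.

Suppose that $i\in\mathcal I\cap\mathcal J$. For the corresponding $N$ and $Y$, only the $i$th term of (8) remains. So the nonzero row $\pi_iN$ annihilates the invariant subspace $\mathcal Z$ generated by $y_i$. It also annihilates $\mathcal X$, whence $\mathcal X+\mathcal Z\ne\mathbb C^n$. But $0\ne y_i\in\mathcal X\cap\mathcal Z$, contradicting (3). Therefore $|\mathcal I|+|\mathcal J|\le q-h$.

A member of $\mathcal Y$ is determined by its columns in $\mathcal J$, so $\dim\mathcal Y\le d|\mathcal J|$. Similarly, a member of $\Pi\mathcal V$ is determined by its rows in $\mathcal I$. Let $\Pi_{\mathcal I}$ consist of those rows of $\Pi$, and fix $s_0$ outside the spectrum of $A$. The matrices $\Pi_{\mathcal I}(s_0I-A-N)$, with $N\in\mathcal V$, have full row rank and vanish on $\mathcal X$. Viewing them as maps on $\mathbb C^n/\mathcal X$ and applying (2), we obtain
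$$\dim\Pi\mathcal V+\dim\mathcal Y\le\sum_{j=q-|\mathcal I|}^{q-1}j+d|\mathcal J|\le\sum_{j=h}^{q-1}\max\{j,d\}=\binom q2-\binom h2+\beta .$$
Combining this with (6) and (7) completes the proof. ∎

### Proof of Proposition 3

Take a block basis with the $1\times1$ blocks first. We may assume that $\mathcal F_q\oplus\mathcal X=\mathbb R^n$. This follows from transversality if $\mathcal F_q$ is invariant. Otherwise, $\mathcal F_{q-1}\cap\mathcal X=0$ and $\mathcal F_{q+1}+\mathcal X=\mathbb R^n$, and it suffices to interchange $f_q$ and $f_{q+1}$ if necessary.

For a subspace $\mathcal S\subseteq\mathbb R^n$, define
$$\begin{aligned}\mathcal N&=\{N\mid N\mathcal X=0,\ Nf_j\in\mathcal F_{j^-}\cap\mathcal S\text{ for }j\le q\},\\\mathcal G&=\{G\mid{\rm im}\,G\subseteq\mathcal X,\ G\mathcal S=0,\ (GA-AG)\mathcal X=0\},\\\mathcal V&=\{N+GA-AG\mid N\in\mathcal N,\ G\in\mathcal G\}.\end{aligned}$$
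Then $\mathcal V$ annihilates $\mathcal X$. Also $\mathcal N\subseteq\mathcal U$, because its members have image in $\mathcal F_{q^-}$.

*The space $\mathcal V$ is neutral.* Since $(N+GA-AG)G=0$ and $GN=0$,
$$(A+N+GA-AG)(I+G)=(I+G)(A+N).$$
For small $G$, the perturbed matrix is thus similar to $A+N$, which has the characteristic polynomial of $A$. This polynomial identity extends to all $G\in\mathcal G$.

*Its dimension is $\dim\mathcal N+\dim\mathcal G$.* Suppose that $G\in\mathcal G$ and $GA-AG\in\mathcal N$. Refine the block flag to a complete complex invariant flag, with respect to which $GA-AG$ is strictly triangular.

Since $A$ is cyclic, the map $Q\mapsto QA-AQ$ has the $n$-dimensional kernel $\mathbb C[A]$, which consists of triangular matrices. By a dimension count, it maps the triangular matrices onto the strictly triangular ones. Hence $G$ is triangular.

Let $\mathcal Z$ be the $q$-dimensional member of the flag. Then $G\mathcal Z\subseteq\mathcal Z\cap\mathcal X=0$, so $GA-AG$ vanishes on $\mathcal Z\oplus\mathcal X=\mathbb C^n$. Now ${\rm im}\,G$ is an invariant subspace contained in $\mathcal X$, and (3) gives $G=0$. Consequently,
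$$\dim\mathcal V=\sum_{j=1}^q\dim(\mathcal F_{j^-}\cap\mathcal S)+\dim\mathcal G.\tag{9}$$

*Part 1.* Exactly $\varepsilon(d)$ indices $j\le q$ have $j^-=j-2$. Replacing $j^-$ by $j-1$ in (9) therefore increases the sum by at most $\varepsilon(d)$. If $g\ge q$, then $\beta=0$, and $\mathcal S=\mathbb R^n$ proves the claim.

Otherwise, put $\kappa=\min\{q-g,(d-g)_+\}$ and $k=q-g-\kappa$. Choose $\mathcal S\supseteq\mathcal X^++\mathcal F_k$ of codimension $\kappa$. Every map from $\mathbb R^n/\mathcal S$ to $\mathcal X$ belongs to $\mathcal G$, so $\dim\mathcal G=\kappa d$. Also,
$$\dim(\mathcal F_j\cap\mathcal S)\ge j-\min\{\kappa,(j-k)_+\}.$$
Summing over $0\le j<q$ gives
$$\dim\mathcal V\ge\binom q2-\sum_{j=g}^{g+\kappa-1}j+\kappa d-\varepsilon(d)=\binom q2+\beta-\varepsilon(d).$$

*Part 2.* Put $\kappa=\min\{q-g,\,d-g+1\}$ and $k=q-g-\kappa=(n-2d-1)_+$. Take $\mathcal S=\mathcal F_k$.

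Choose any vectors $z_i\in{\rm span}\{A^ax_j\mid0\le a<\ell_j-\ell_i\}$. Define $G$ on $\mathcal X^+$ by $GA^ax_i=A^az_i$ for $0\le a\le\ell_i$, and extend it to $\mathbb R^n$ with arbitrary values in $\mathcal X$. Then ${\rm im}\,G\subseteq\mathcal X$ and $(GA-AG)\mathcal X=0$. Since the lengths are distinct, these matrices form a space of dimension
$$\sum_{i,j}(\ell_j-\ell_i)_++(q-g)d=\binom g2+\omega+(q-g)d .$$
The condition $G\mathcal S=0$ imposes at most $kd$ equations. Hence $\dim\mathcal G\ge\binom g2+\omega+\kappa d$.

The sum in (9) equals $\sum_{j=1}^q\min\{j^-,k\}$. At most $(c-d)_+$ indices $j\le k+1$ have $j^-=j-2$, so this sum is at least $\sum_{j=g+\kappa}^{q-1}j-(c-d)_+$. Altogether,
$$\dim\mathcal V\ge\binom q2+\sum_{j=g}^{g+\kappa-1}(d-j)+\omega-(c-d)_+=\binom q2+\beta+\omega-(c-d)_+ .\qquad∎$$
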